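\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Transport Monte Carlo on a Grid:\\
A Short Proof of the Approximation Guarantee\\ via Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Transport Monte Carlo draws from a posterior by applying several location-scale
changes to one uniform vector and selecting one of the results at random. Its
main guarantee, due to Duan, has two parts: with sufficiently many components,
the density of the output can approach the posterior almost everywhere, and the
reference marginal of the transport plan can approach the uniform in total
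variation. In this article, we prove both parts with a single regular grid. The
two total variation errors turn out to be the same number, the average amount by
which a shifted Riemann sum of the posterior density falls short of one. The
proof is elementary and applies to every probability density, so the regularity
assumptions of the original statements can be dropped. A short additional step
gives both conclusions at once with the logistic weights used in the algorithm.

\section{Introduction}

A common way to obtain independent, approximate posterior samples is to
transform draws from a simple reference distribution. The transform may be a
single invertible map, as in \cite{elmoselhy2012} and \cite{rezende2015}, or a
map selected at random from a family. See \cite{dinh2019} for maps with disjoint
ranges, \cite{cornish2020} for a continuously indexed family, and
\cite{argouarch2022} for a discretely indexed one. For each of these methods,
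one would like to know whether the family is rich enough to approximate a given
posterior.

The Transport Monte Carlo (TMC) of \cite{duan2019} is a striking case, since its
reference is uniform and its maps only shift and rescale the coordinates. The
asymptotic guarantee for TMC consists of Theorems 2 and 3 of that article. The
former gives almost everywhere approximation of a posterior density with
finitely many discontinuities. The latter gives total variation approximation of
the uniform reference, under an absolute continuity condition on an exact
coupling. The two statements are derived there from two different constructions,
and we are not aware of any other proof.

We show that one construction suffices: let each map send the unit cube onto one
cell of a regular grid. This has two benefits. (i) The errors can be computed
exactly, with no local estimates of the density. (ii) The only analytic input is
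that Riemann sums converge in the mean, which takes a few lines to prove and
requires nothing beyond integrability.

The ingredients are not new. Disjoint boxes with constant weights already appear
in Duan's proof of Theorem 2. Folding the cells of a partition onto a common
reference space is the mechanism of \cite{dinh2019}. On a grid, the sampler is
the importance resampling of \cite{rubin1987}, applied to points that share one
random shift as in \cite{cranley1976}. The mean convergence of Riemann sums is
classical \citep[Section 2]{ruch2006}; in probability it is a form of the
roulette argument of \cite{poincare1912}, for which see \cite{engel1992}.
Lastly, approximating the indicators of cells by logistic weights is a device of
\cite{jiang1999}; see also \citet[Lemma 2]{nguyen2020}. Our contribution is to
reduce both parts of the TMC guarantee to the same Riemann sum.

Section 2 recalls the sampler and defines the grid, Section 3 states the
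results, Section 4 compares the proofs, and Section 5 discusses the scope.
Complete proofs follow in the supplementary materials; they do not rely on any
of the works cited above.

\section{Transport Monte Carlo}

\subsection{Transport Plan and Sampler}

Let $\Pi(\theta;y)$ be a posterior density with respect to the Lebesgue measure
on $\R^p$, and let $\Theta=\{\theta:0<\Pi(\theta;y)<\infty\}$. We write
$f(\theta)=\Pi(\theta;y)$ on $\Theta$ and $f(\theta)=0$ elsewhere, so that $f$
is finite everywhere and $\int f=1$. The reference density is
$\Pi_r(\beta)=1(\beta\in U)$, with $U=(0,1)^p$.

A {\em plan} with $K$ components consists of the maps
$T_k(\beta)=s_k\odot\beta+m_k$, where $s_k\in(0,\infty)^p$, $m_k\in\R^p$ and
$\odot$ is the coordinate-wise product, together with measurable weights
$w_k(\theta)\ge0$ satisfying $\sum_{k=1}^Kw_k(\theta)=1$. Put
$J_k=\prod_js_{k,j}$ and $C_k=T_k(U)$. The weights are {\em logistic} if
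\begin{equation}\label{eq:logistic}
w_k(\theta)=\frac{b_k\exp(a_k^{\rm T}\theta)}
{\sum_{l=1}^Kb_l\exp(a_l^{\rm T}\theta)},
\end{equation}
for some $a_k\in\R^p$ and a probability vector $(b_1,\ldots,b_K)$. Constant
weights are the case $a_k=0$.

If we draw $\theta\sim f$ and set $\beta=T_k^{-1}(\theta)$ with probability
$w_k(\theta)$, then $\beta$ has the density
\begin{equation}\label{eq:g}
g(\beta)=\sum_{k=1}^Kw_k\{T_k(\beta)\}\,f\{T_k(\beta)\}\,J_k,
\qquad\beta\in\R^p.
\end{equation}
The sampler runs in the opposite direction. It draws $\beta\sim\Pi_r$ and
returns $T_k(\beta)$ with probability
\begin{equation}\label{eq:v}
v_k(\beta)=\frac{w_k\{T_k(\beta)\}\,f\{T_k(\beta)\}\,J_k}{g(\beta)}.
\end{equation}
When $g(\beta)=0$, we let it return $T_1(\beta)$; that is,
$v_k(\beta)=1(k=1)$. The output has the density
\begin{equation}\label{eq:q}
q(\theta)=\sum_{k=1}^K\frac{v_k\{T_k^{-1}(\theta)\}}{J_k}\,1(\theta\in C_k).
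\end{equation}
In \cite{duan2019}, $g$ and $q$ are denoted by $\tilde\Pi(\beta)$ and
$\tilde\Pi_K(\theta)$. With positive weights, our convention for $g(\beta)=0$
has no effect on $q$ in $\Theta$, because $g\{T_k^{-1}(\theta)\}>0$ for
$\theta\in\Theta\cap C_k$.

For two probability densities on $\R^p$, with $x_+=\max(x,0)$, the total
variation distance is
\[
\TV(f_1,f_2)=\sup_{\mathcal A}\Big|\int_{\mathcal A}(f_1-f_2)\Big|
=\int(f_1-f_2)_+=\frac12\int|f_1-f_2|.
\]

\begin{remark}\label{rem:split}
Splitting the last component into identical copies that share its weight equally
changes neither $g$ nor $q$. It also keeps constant weights constant and
logistic weights logistic. Hence a plan can be written with any larger number of
components.
\end{remark}

\subsection{Transforms on a Regular Grid}

For an integer $n\ge1$, let $m_1,\ldots,m_{K_n}$ be the $K_n=(2n^2)^p$ points of
$n^{-1}\mathbb Z^p\cap[-n,n)^p$, and take
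\begin{equation}\label{eq:grid}
T_k(\beta)=\beta/n+m_k,\qquad J_k=n^{-p}.
\end{equation}
The cells $C_k$ are disjoint open cubes of side $1/n$, which fill $[-n,n]^p$ up
to a null set. For an integrable function $h:\R^p\to\R$, define the shifted
Riemann sum
\[
R_nh(\beta)=n^{-p}\sum_{k=1}^{K_n}h\{T_k(\beta)\},\qquad\beta\in U.
\]
Substituting $\theta=T_k(\beta)$ in each term gives
\begin{equation}\label{eq:fold}
\int_UR_nh(\beta)\dd\beta=\int_{\bigcup_kC_k}h(\theta)\dd\theta.
\end{equation}

\section{Theoretic Study}

A small example shows the idea. Let $p=1$ and $f(\theta)=2\theta$ on $(0,1)$,
and give equal weights to the maps \eqref{eq:grid}. The sampler shifts the grid
by $\beta/n$ and selects a grid point with probability proportional to $f$. Its
density at $\theta=T_k(\beta)$ is therefore $f(\theta)/R_nf(\beta)$, where
\[
R_nf(\beta)=\frac1n\sum_{i=0}^{n-1}\frac{2(i+\beta)}{n}=1+\frac{2\beta-1}{n}.
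\]
Thus the sampler has only one source of error: it normalizes $f$ by a Riemann
sum in place of the integral. For a general density, this error is controlled by
the following classical fact.

\begin{theorem}\label{thm:riemann}
For every probability density $f$ on $\R^p$, we have
$\int_U|R_nf(\beta)-1|\dd\beta\to0$ as $n\to\infty$. In particular,
\[
\epsilon_n:=\int_U\{1-R_nf(\beta)\}_+\dd\beta\longrightarrow0.
\]
\end{theorem}

With equal weights, $\TV(q,f)$ is exactly $\epsilon_n$. This gives the first
part of the guarantee.

\begin{theorem}\label{thm:posterior}
For every probability density $f$ on $\R^p$, there is a sequence of plans, the
$K$th having $K$ components and positive constant weights, whose output
densities \eqref{eq:q} satisfy
\[
\lim_{K\to\infty}q_K(\theta)=f(\theta)\ \text{ almost everywhere},
\qquad\lim_{K\to\infty}\TV(q_K,f)=0.
\]
\end{theorem}

This contains Theorem 2 of \cite{duan2019}, which asserts the first limit in
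$\Theta$ when the density is continuous there apart from finitely many points.

For the second part, we keep the same maps and let $w_k$ equal one on its own
cell. Then $\TV(\Pi_r,g)$ is also exactly $\epsilon_n$.

\begin{theorem}\label{thm:reference}
For every probability density $f$ on $\R^p$, there is a sequence of plans, the
$K$th having $K$ components, whose marginal densities \eqref{eq:g} satisfy
\[
\lim_{K\to\infty}\TV(\Pi_r,g_K)=0.
\]
\end{theorem}

This contains Theorem 3 of \cite{duan2019}, where the supremum is taken over the
Borel subsets of $U$ and a condition is imposed on an exact coupling of $f$ and
$\Pi_r$.

As in the original statement, the weights in Theorem~\ref{thm:reference} may be
any functions with values in the simplex, whereas the algorithm searches only
over \eqref{eq:logistic}. The following refinement, which is not needed for the
results above, removes this discrepancy.

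\begin{theorem}\label{thm:logistic}
For every probability density $f$ on $\R^p$, the three limits in
Theorems~\ref{thm:posterior} and~\ref{thm:reference} hold simultaneously for one
sequence of plans with logistic weights.
\end{theorem}

\section{Comparison with the Original Proofs}

The arguments differ from those of \cite{duan2019} in three respects.

\begin{enumerate}
\item For the output density, the original proof also arrives at a ratio with
numerator $f(\theta)$. It brings the denominator close to one by bounding $f$
from above and below on each box, and adapting the weights and a box volume to
those bounds. Small values of $f$, points of discontinuity and the case
$\Theta\ne\R^p$ each receive their own treatment. With equal weights on a full
grid, the denominator is already a Riemann sum for $\int f=1$, and these steps
disappear.

\item For the reference marginal, the original proof discretizes the conditional
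law of an exact coupling. It shrinks most of the parameter space into each small
dyadic cube of $U$, and approximates a test set from inside and outside by such
cubes. We instead stretch each small cell of the parameter space over all of
$U$. Formula \eqref{eq:g} then reads $g=R_nf$ on $U$, and nothing further has to
be estimated.

\item In the original proofs, a box volume is chosen after the evaluation point,
and the dyadic resolution after the test set. Here each plan is fixed first and
its error is a single number, so one sequence serves almost all points, or all
test sets.
\end{enumerate}

\section{Discussion}

Like the original guarantee, these are existence results. The size of the grid
is exponential in $p$, so the construction explains why the TMC family is rich
enough without proposing a way to fit it. We have not considered the behavior of
the optimizer, nor the separate result in \cite{duan2019} on the number of
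training samples.

For almost everywhere convergence, we use only a subsequence of the grids. Some
such selection is unavoidable for this construction, since the full sequence of
shifted Riemann sums of an integrable function can diverge almost everywhere
\citep{marcinkiewicz1937,ursell1937}. Convergence along nested grids is the
subject of the theorem of \cite{jessen1934} and its extensions; see
\cite{anantharaman2009}. Because we are free to choose the grids, it is enough
to make the errors summable, and that theorem is not needed.

\bigskip
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\subsection*{Proof of Theorem~\ref{thm:riemann}}

\begin{proof}
Let $\phi$ be continuous with compact support. For large $n$, the grid covers
this support, and $R_n\phi(\beta)$ is an ordinary Riemann sum with one point in
each cell. By uniform continuity, $R_n\phi(\beta)\to\int\phi$ uniformly in
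$\beta\in U$. The triangle inequality and \eqref{eq:fold} give
\[
\int_U|R_nf-1|
\le\int_UR_n|f-\phi|+\int_U\Big|R_n\phi-\int\phi\Big|+\Big|\int(\phi-f)\Big|
\le2\int|f-\phi|+o(1).
\]
Since such functions $\phi$ are dense in $L^1(\R^p)$, the left side tends to
zero.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:posterior}}

\begin{proof}
{\bf a) The error on one grid.}
Take the maps \eqref{eq:grid} with $w_k=1/K_n$, and denote the output density by
$q^{(n)}$. For every $\beta\in U$,
\[
q^{(n)}\{T_k(\beta)\}=n^pv_k(\beta),\qquad
f\{T_k(\beta)\}=n^pv_k(\beta)\,R_nf(\beta).
\]
The first identity is \eqref{eq:q} for disjoint cells. The second is
\eqref{eq:v} with the equal weights canceled; if $R_nf(\beta)=0$, both of its
sides vanish. Subtract the two and take positive parts. Since $q^{(n)}=0$
outside the cells and $\sum_kv_k=1$, formula \eqref{eq:fold} yields
\[
\TV(q^{(n)},f)=\int_{\bigcup_kC_k}(q^{(n)}-f)_+
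=\int_U\sum_kv_k(\beta)\{1-R_nf(\beta)\}_+\dd\beta=\epsilon_n.
\]

{\bf b) Choosing the sequence.}
By Theorem~\ref{thm:riemann}, there are $n_1<n_2<\cdots$ with
$\epsilon_{n_j}\le2^{-j}$. Then $\int\sum_j|q^{(n_j)}-f|\le2$, so the series is
finite almost everywhere, and $q^{(n_j)}\to f$ almost everywhere. For
$K_{n_j}\le K<K_{n_{j+1}}$, use the plan on the grid $n_j$, written with $K$
components by Remark~\ref{rem:split}. For the finitely many $K<K_{n_1}$, use any
plan with equal weights.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:reference}}

\begin{proof}
Take the maps \eqref{eq:grid}, with $w_k(\theta)=1(\theta\in C_k)$ for $k\ge2$
and $w_1=1-\sum_{k\ge2}w_k$. Then $w_k\{T_k(\beta)\}=1$ for all $k$ and all
$\beta\in U$, so \eqref{eq:g} gives $g=R_nf$ on $U$. Hence
\[
\TV(\Pi_r,g)=\int_U(1-g)_+=\epsilon_n\longrightarrow0.
\]
By Remark~\ref{rem:split}, this plan serves for $K_n\le K<K_{n+1}$. The plans
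for $K<K_1$ are arbitrary.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:logistic}}

\begin{proof}
Fix $n$, take the maps \eqref{eq:grid}, and let $c_k$ be the center of $C_k$.
For $\lambda>0$, put
\[
w_k^\lambda(\theta)=\frac{\exp(-\lambda\|\theta-c_k\|_2^2)}
{\sum_l\exp(-\lambda\|\theta-c_l\|_2^2)}.
\]
The factor $\exp(-\lambda\|\theta\|_2^2)$ cancels, so these weights have the
form \eqref{eq:logistic}, with $a_k=2\lambda c_k$ and
$b_k\propto\exp(-\lambda\|c_k\|_2^2)$. Denote the resulting densities by
$g^\lambda$ and $q^\lambda$.

A point of the open cell $C_k$ is strictly closer to $c_k$ than to any other
center. Therefore $w_k^\lambda\{T_k(\beta)\}\to1$ as $\lambda\to\infty$ for each
$\beta\in U$, and $g^\lambda\to R_nf$ on $U$. Where $R_nf>0$, the probabilities
\eqref{eq:v} converge to those of the plan with equal weights; where $R_nf=0$,
they agree with them by our convention. Hence $q^\lambda\to q^{(n)}$ pointwise.
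By dominated convergence, with the bounds $1$ and $f$ respectively,
\[
\TV(\Pi_r,g^\lambda)=\int_U(1-g^\lambda)_+\to\epsilon_n,\qquad
\TV(f,q^\lambda)=\int(f-q^\lambda)_+\to\TV(f,q^{(n)})=\epsilon_n.
\]
For each $n$, choose $\lambda$ so that both distances are at most
$\epsilon_n+1/n$. Part b) of the proof of Theorem~\ref{thm:posterior}, with
$\epsilon_n+1/n$ in place of $\epsilon_n$, now gives the required sequence.
\end{proof}

\end{document}
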